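# Approximation Schemes for Bounded-Hops Broadcast and Bounded-Diameter Trees in the Euclidean Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Min-Power Bounded-Hops Broadcast, a root must reach every node of a wireless network in at most $d$ hops, using as little total power as possible. In the Euclidean case the nodes are $n$ points of the plane, and transmitting over distance $\rho$ takes power $\rho^\kappa$, for a constant $\kappa\ge2$. When $d$ is part of the input, the best published guarantee we know of is the polynomial-time $O((\log n)^\kappa)$-approximation of Calinescu, Kapoor and Sarwat.

We give a deterministic quasi-polynomial-time approximation scheme for this case. For every fixed $\varepsilon>0$ and every $d$, its output has depth at most $d$ and power at most $1+\varepsilon$ times the optimum.

The same authors asked for better algorithms for the Euclidean Bounded Diameter Minimum Spanning Tree problem, with diameter measured in hops. We give a deterministic polynomial-time approximation scheme in every fixed dimension, with the diameter bound part of the input and met exactly. A randomized version works in all metrics of bounded doubling dimension. The previous schemes were for the plane, and were polynomial only for a constant number of hops.

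## 1 Introduction

A wireless node saves energy by transmitting over a short distance and letting other nodes relay its message. Every relay adds delay, however. A bound on the number of hops is the simplest way to control this delay.

Let $V$ be a set of $n$ nodes and let $|uv|$ be the distance between $u$ and $v$. In the *Euclidean case* of Power Assignment, $V$ lies in the plane and the arc $uv$ requires power $|uv|^\kappa$. The power of a node in a digraph is the largest requirement of its outgoing arcs, and the power of the digraph is the sum over its nodes. We study two problems, with the hop bound always part of the input.

1. Min-Power Bounded-Hops Broadcast: given $r\in V$ and $d$, find a minimum-power spanning arborescence rooted at $r$ of depth at most $d$.
2. Bounded Diameter Minimum Spanning Tree (BDMST): find a spanning tree of minimum total length in which no path has more than a given number of edges.

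Calinescu, Kapoor and Sarwat [7] gave an $O((\log n)^\kappa)$-approximation for the first problem in the Euclidean case. They suggested that this case might admit better algorithms, and proposed Euclidean BDMST as the first problem to attack.

Later work on the first problem settled the case of a constant number of hops. Ambühl et al. [4] solve $d=2$ exactly and give an approximation scheme for every fixed $d$. The faster scheme of Funke and Laue [15] is still doubly exponential in $d$. Without a hop bound, a constant ratio is known [8]. Even without a hop bound, the problem is NP-hard in the plane and APX-hard in three dimensions [14].

For BDMST, Marathe et al. [21] obtain an $(O(\log n),O(\log n))$ bicriteria approximation in general graphs. For trees of depth $d$ in a metric, Althaus et al. [3] obtain ratio $O(\log n)$, and Kantor and Peleg [18] obtain a constant ratio for constant $d$. In the plane, ratio $1+\varepsilon$ is achieved in time $(n/\varepsilon)^{O(d/\varepsilon)}$ by Laue and Matijević [20], and in time $n^{O_\varepsilon(\log d)}$ by Fakcharoenphol and Wongwattanakij [12]. Without a hop bound, Steiner trees in doubling metrics admit an approximation scheme [9]. For length-constrained trees in planar graphs, recent algorithms give polylogarithmic ratios while exceeding the length bound by a factor of $1+\varepsilon$ [16, 17].

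We obtain ratio $1+\varepsilon$ for both problems, for every hop bound and with no violation of that bound.

- For Min-Power Bounded-Hops Broadcast in the plane with fixed $\kappa\ge2$, the running time is $L^{O(\varepsilon^{-2}\log^6n)}$, where $L$ is the input length (Theorem 7). This is quasi-polynomial, not polynomial. By [14], no such scheme exists in three dimensions unless NP has quasi-polynomial-time algorithms.
- For BDMST, the running time is polynomial when $\varepsilon$ and the dimension are fixed (Theorem 12). The algorithm is deterministic in Euclidean space and randomized in doubling metrics.

Both schemes also solve the rooted multicast version, in which only some nodes must be reached and each has its own hop bound. As is usual for geometric algorithms, we assume exact arithmetic on distances and their powers.

Our methods draw on several earlier ideas. The broadcast algorithm guesses a cheap balanced separator and recurses, as in Adamaszek and Wiese [1]. Its separators are of the Voronoi type used by Marx and Pilipczuk [22]. Shortest-path separators were applied to directed and length-constrained trees in [13, 16], the latter with lengths that mix cost and delay. Trading hops for power by shortcutting is from [7]. The new step is to construct a separator that can be informed cheaply no later than any low-power transmission touching it is sent. Cutting along it then causes no delay.

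The BDMST algorithm uses random hierarchies [5, 23], the sparsification of dense regions [5, 6], and the repair of badly cut balls [10]. Here the repair duplicates vertices of the optimum tree, which preserves all depths.

Section 2 treats broadcast and Section 3 treats BDMST. They can be read independently. Section 4 lists open problems.

## 2 Min-Power Bounded-Hops Broadcast

In this section $V$ consists of $n\ge2$ distinct points with integer coordinates, and $\Delta$ is its diameter. We assume $1\le d<n$ and $0<\varepsilon\le1$. Hidden constants depend only on $\kappa\ge2$. There is a nonempty set of receivers $v\ne r$, each with a bound $1\le d_v\le d$. The optimum power satisfies $1\le OPT\le\Delta^\kappa$.

**Tasks and schedules.** An *event* is a pair $(v,t)$ with $v\in V$ and $t\in\{0,\dots,d\}$. A *transmission* $g=(u,\rho,t)$ has center $u\in V$, radius $\rho\ge0$, time $t\in\{0,\dots,d-1\}$ and power $p(g)=\rho^\kappa$. Its *start* is the event $(u,t)$. It *reaches* every event $(v,t')$ with $|uv|\le\rho$ and $t'>t$. A *schedule* $\mathcal T$ is a finite set of transmissions, and $p(\mathcal T)$ is their total power.

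A *task* is a pair $(A,D)$ of sets of events, and the members of $D$ are its *demands*. A schedule *solves* the task if it reaches every demand and every one of its own starts that is not in $A$.

Our problem is the task with $A=\{(r,0)\}$ and one demand $(v,d_v)$ per receiver. Indeed, an arborescence gives a schedule of the same power, in which each internal node transmits at the time equal to its depth. Conversely, given a schedule, let each node use its largest radius. By induction on $t$, if $(v,t)$ is reached then $v$ is within $t$ hops of $r$.

A transmission is *standard* if its radius is the distance from its center to some node. Any transmission can be shrunk to a standard one that reaches the same events.

**Canonical paths.** Fix a planar graph $G$ on $V$ in which any two nodes $u,v$ are joined by a path of Euclidean length at most $3|uv|$. The Delaunay triangulation has stretch at most $2.42$ [19], so it will do; for degenerate inputs, triangulate a slight perturbation. Set
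$$J=\lceil\log_{4/3}n\rceil,\qquad \delta=\frac{\varepsilon}{34J},\qquad q=\lceil C_0\,\varepsilon^{-2}J^5\rceil,$$
where $C_0\ge34$ is a sufficiently large constant. For powers of two $x\in[q^{-J},2\Delta]$ and $h\in[1,2n]$, give the edges of $G$ the lengths
$$m_{x,h}(e)=|e|^\kappa+(x\,h^{-1/\kappa})^{\kappa-1}|e|.$$
A path is *canonical* if it is the shortest path between its ends for one of these lengths or for Euclidean length. Ties are broken by a fixed infinitesimal perturbation of the edge lengths. Thus shortest paths are unique, and subpaths of canonical paths are canonical. A single vertex counts as a path.

**Splits.** A *split* of $(A,D)$ consists of a schedule $\mathcal H$, a set $\Pi$ of events containing the starts of $\mathcal H$, and a set $S\subseteq V$. Let $E_{\mathcal H}$ be the set of events reached by $\mathcal H$, and put
$$A'=A\cup\Pi\cup E_{\mathcal H},\qquad D'=\big(D\cup(\Pi\setminus A)\big)\setminus E_{\mathcal H}.$$
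Assign every component of $G-S$ to side 1 or side 2. Partition $D'$ into $D_1,D_2$, putting demands located on side $i$ into $D_i$ and demands located in $S$ into either part. The tasks $(A',D_1)$ and $(A',D_2)$ are the *subtasks*.

### 2.1 Main Algorithm

**Algorithm 1** Broadcast$(A,D)$

**Require:** A task $(A,D)$.

**Ensure:** Returns a schedule solving the task, or "failure".

```
1: if |D| ≤ 16q then solve the task exactly and return
2: for all splits (H, Π, S) where H has at most q standard transmissions,
       |Π| ≤ 2q, and S is a union of at most q canonical paths do
3:   if no component of G − S holds more than |D|/2 demands of D then
4:     form subtasks with |D1|, |D2| ≤ 3|D|/4
5:     record H ∪ Broadcast(A', D1) ∪ Broadcast(A', D2), unless a call fails
6: return the recorded schedule of least power, or failure if there is none
```

**Lemma 1** *Any schedule returned by Algorithm 1 solves its task. On the original task, the recursion has depth at most $J$ and takes time $L^{O(qJ)}$.*

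Proof. In Step 5, each demand of $D$ is reached by $\mathcal H$ or lies in $D'$, and is therefore reached. The same holds for each event of $A'\setminus A$. Every start is reached or lies in $A'$, so the union solves $(A,D)$.

Step 1 is a directed Steiner tree problem. A source points to the events of $A$. Each event points to the standard transmissions starting there, at a cost equal to their power. Each transmission points to the events it reaches, and to separate terminal copies of the demands it reaches. The Dreyfus–Wagner recurrence [11], which is valid in digraphs, solves this in time $3^{|D|}n^{O(1)}$.

For Step 4, group $D'$ into blocks: one for each component, and one for each demand located in $S$. A block has size at most $|D|/2+2q\le3|D|/4$. If some block has at least $|D'|/3$ demands, let it be $D_1$. Otherwise add blocks to $D_1$ until it has that many. Each part is then a single block or has size at most $\frac23(|D|+2q)\le\frac34|D|$. This bounds the depth.

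Finally, Step 2 is executed only if $q<n$, and then it has $L^{O(q)}$ choices. □

### 2.2 Determining a good split

We first need a separator lemma. In a rooted forest, the *root path* of a vertex is its path to the root of its tree.

**Lemma 2** *Let a planar graph have nonnegative vertex weights and a spanning forest of $M$ rooted trees. There are $O(\sqrt M)$ root paths whose removal leaves no component with more than half the total weight.*

Proof. In a plane drawing, replace each tree by the cycle that runs closely around it. This cycle has one copy of a vertex $v$ for each corner between consecutive tree edges at $v$; an isolated vertex has one copy. Attach each non-forest edge to the copies at its two corners. Inside each cycle, add a vertex adjacent to all its copies. Put the weight of $v$ on one copy of $v$.

The resulting planar graph $G^*$ has a dominating set of size $M$, so it has treewidth $O(\sqrt M)$ [2]. Hence some set $X$ of $O(\sqrt M)$ vertices leaves no component of $G^*-X$ with more than half the weight.

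Let $S$ be the union of the root paths of the vertices that have a copy in $X$. The copies of a vertex $v$ and of its descendants are consecutive on their cycle. If $v\notin S$, none of them is in $X$, so all copies of $v$ lie in one component of $G^*-X$. Adjacent vertices have adjacent copies. Therefore every component left by removing $S$ maps into one component of $G^*-X$. □

The analysis carries along a schedule, together with a record of where it depends on $A$. A *dyadic square* has the form $[as,(a+1)s)\times[bs,(b+1)s)$, where $a,b$ are integers and $s$ is a power of two.

A *certificate* for a task is a pair $(\mathcal T,\mathcal Q)$ with the following properties:

- $\mathcal T$ solves the task.
- $\mathcal Q$ is a set of disjoint dyadic squares, each containing a node.
- Every transmission of $\mathcal T$ whose start is not reached by $\mathcal T$ has its center in a square of $\mathcal Q$.

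Let $a(\mathcal Q)$ be the sum of the $\kappa$-th powers of the sides of the squares. The *potential* of the certificate is
$$\Phi=16\,p(\mathcal T)+a(\mathcal Q).$$

Until the end of Lemma 6, fix a task with $D\neq\emptyset$, an integer $0\le j<J$, and a certificate such that
$$|\mathcal Q|\le1+2qj,\qquad\text{all sides are at least }q^{-j},\qquad \Phi\le34\,OPT.\tag{1}$$
Let $x$ be the least power of two with $qx^\kappa\ge\Phi$, and put $w=x^\kappa$. The start of an earliest transmission is not reached, so $\mathcal Q\ne\emptyset$. Hence (1) gives $q^{-j-1}\le x\le2\Delta$.

**Heavy transmissions.** Let $\mathcal H$ consist of the transmissions of $\mathcal T$ with radius greater than $x$. There are at most $q$ of them. The others are *light*, and form the set $\mathcal L$.

Cut every square of $\mathcal Q$ with side greater than $x$ into squares of side $x$. Add the dyadic squares of side $x$ that meet the disk of a transmission of $\mathcal H$. A disk of radius $\rho>x$ contributes at most $16(\rho/x)^2$ squares. Discard the squares containing no node, and let $\mathcal Q'$ consist of the maximal remaining ones. Since $\kappa\ge2$,
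$$|\mathcal Q'|\le|\mathcal Q|+\Phi/w\le|\mathcal Q|+q,\qquad a(\mathcal Q')\le a(\mathcal Q)+16\,p(\mathcal H).\tag{2}$$

**Leaders.** If the start of a light transmission is reached by light transmissions, choose one of them as its parent. This defines a forest on $\mathcal L$, whose roots have their centers in squares of $\mathcal Q'$.

Traverse this forest bottom-up. Whenever the remaining subtree of a transmission has power at least $w$, mark the transmission and remove that subtree. At most $q$ transmissions are marked. The *leaders* are the marked transmissions and the roots.

The *depth* of $g\in\mathcal L$ is the number of parent steps from $g$ to the first leader, possibly $g$ itself. The transmissions on this path have total power at most $2w$.

Let $Z_0$ contain the centers of the marked transmissions and one node from each square of $\mathcal Q'$. The center of every leader is within distance $2x$ of $Z_0$.

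The *halo* of a light transmission $(u,\rho,t)$ is the set of nodes within distance $3\rho$ of $u$. The stretch bound for $G$ gives:

$(*)$ If $S$ misses the halo, then all nodes within distance $\rho$ of $u$ lie in one component of $G-S$.

**Layers.** Let $U_{1/2}$ be the set of nodes joined to $Z_0$ by a path in $G$ of Euclidean length at most $18x$. It contains every node within distance $6x$ of $Z_0$.

Put $C_1=2\cdot9^\kappa+18$. For $h=1,2,4,\dots$, up to the first power of two that is at least $n$, let $U_h$ be the set of nodes at $m_{x,h}$-distance at most $C_1w$ from $U_{h/2}$. *Layer $h$* is $U_h\setminus U_{h/2}$. Each of its nodes points to the next node on its $m_{x,h}$-shortest path to $U_{h/2}$. The nodes outside the last set form the *outer layer*, and point along Euclidean shortest paths to that set.

A *strand* is a path that follows pointers and stays in one layer. Strands are canonical, and a strand in layer $h$ has $m_{x,h}$-length at most $C_1w$.

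**Lemma 3** *A light transmission whose halo meets layer $h$ has depth greater than $h/2$. No halo meets the outer layer.*

Proof. The halo of a leader is within distance $5x$ of $Z_0$, so it lies in $U_{1/2}$. All depths are less than $n$. It therefore suffices to show that a transmission $g$ of depth $k$, with $1\le k\le h$, has its halo in $U_h$.

Let $\rho_0,\dots,\rho_k$ be the radii on the path from the leader to $g$. Then $\sum\rho_i^\kappa\le2w$, and Hölder's inequality gives
$$\sum\rho_i\le(2k)^{1-1/\kappa}(2w)^{1/\kappa}=2k^{1-1/\kappa}x.\tag{3}$$
Visit the centers in order, and then any node of the halo. The $i$-th step can be replaced by a path in $G$ of Euclidean length at most $9\rho_i$. The resulting walk starts in $U_{1/2}$, and its $m_{x,h}$-length is at most $2\cdot9^\kappa w+18w=C_1w$. □

A cheap strand can still pass through the halos of many expensive transmissions. The next lemma avoids such strands. Define the *load* of a set of nodes as the total power of the light transmissions whose halos meet it. A *short segment* is a canonical path of Euclidean length at most $18x$. A *long segment* is a strand of load less than $w$.

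**Lemma 4** *There is a union $S$ of $m=O(\sqrt q\,J^{3/2})$ segments such that no component of $G-S$ holds more than $|D|/2$ demands.*

Proof. Call a strand *critical* if its load is at least $w$ but falls below $w$ when its last vertex is removed. Choose a maximal family of disjoint critical strands such that no halo meets two of them. It has at most $q$ members.

Let $Z$ consist of $Z_0$ and the vertices of the chosen strands. Let $Z^+\supseteq U_{1/2}$ be the set of nodes joined to $Z$ by a path in $G$ of Euclidean length at most $18x$.

Every strand disjoint from $Z^+$ has load less than $w$. Otherwise it has a critical prefix. A halo has diameter at most $6x$, so no halo meets both this prefix and $Z$. The prefix could then be added to the family, a contradiction.

Build a spanning forest whose roots are $Z_0$ and the last vertices of the chosen strands. The nodes of $Z^+\setminus Z$ now point along Euclidean shortest paths to $Z$. All other non-roots keep their pointers. By (1) and (2), there are $O(qJ)$ trees.

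A root path begins with at most one strand per layer, each disjoint from $Z^+$. It continues with a short segment ending in $Z$, and possibly with the rest of a chosen strand. That last piece divides into its final vertex and a strand of load less than $w$. Thus a root path is a union of $O(J)$ segments. Apply Lemma 2, weighting each node by its number of demands. □

### 2.3 Analysis and Correctness

The central step is that all light transmissions touching a segment can be replaced cheaply and with no delay.

**Lemma 5** *For every segment $\sigma$ that meets a halo, there is a schedule $\mathcal Y_\sigma$ of power $O(w)$ with the following properties.*

1. *It reaches every event reached by a light transmission whose halo meets $\sigma$.*
2. *It reaches all of its own starts, except for one event $\pi_\sigma$, which is a start of $\mathcal T$.*

Proof. Let $g_0=(u_0,\rho_0,t_0)$ be an earliest light transmission whose halo meets $\sigma$. If $\sigma$ is short, the single transmission $(u_0,25x,t_0)$ suffices, since $3x+18x+3x+x=25x$.

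Suppose $\sigma$ is long. By Lemma 3, it lies in some layer $h$, and $g_0$ has depth $k>h/2$. In particular $k\ge1$. Let $\pi_\sigma=(u^*,t^*)$ be the start of the leader of $g_0$. Then $t^*\le t_0-k$.

Consider the following walk. It visits the centers from the leader to $g_0$, and steps to a node of $\sigma$ in the halo of $g_0$. It then follows $\sigma$ to one end, and back to the other end.

The $\kappa$-th powers of its step lengths sum to at most $2\cdot3^\kappa w+2C_1w$. The Euclidean length of $\sigma$ is at most $C_1h^{1-1/\kappa}x$. By (3) and $h<2k$, the whole walk therefore has length at most $k\lambda$, where
$$\lambda=(6+4C_1)\,k^{-1/\kappa}x.$$

Cut the walk into consecutive blocks, closing a block as soon as its length exceeds $\lambda$. There are at most $k$ blocks. For $i=0,1,\dots$, let the first node of block $i$ transmit at time $t^*+i$, with radius equal to the length of the block. Each of these transmissions reaches the start of the next. All are sent before $t_0$, so together they reach $(z,t)$ for every $z\in\sigma$ and $t\ge t_0$.

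The length of a block is at most $\lambda$ plus its last step. The power used is therefore at most
$$2^{\kappa-1}\big(k\lambda^\kappa+2\cdot3^\kappa w+2C_1w\big)=O(w).$$

Finally, for each light $(u,\rho,t)$ whose halo meets $\sigma$, choose a node $z\in\sigma$ in the halo and add $(z,4\rho,t)$. Its start is reached because $t\ge t_0$, and it reaches everything that $(u,\rho,t)$ reaches. Since $\sigma$ has load less than $w$, these additions have total power at most $4^\kappa w$. □

Take $S$ from Lemma 4, and let $\mathcal Y$ be the union of the schedules $\mathcal Y_\sigma$ of its segments. Let $\Pi$ consist of the events $\pi_\sigma$ and the starts of $\mathcal H$. By the choice of $q$,
$$m/q=O(\delta/\sqrt{C_0}).\tag{4}$$
For large $C_0$ we have $m\le q$ and $|\Pi|\le2q$. Hence Step 2 includes the split $(\mathcal H,\Pi,S)$, with $\mathcal H$ shrunk to standard transmissions. Shrinking does not change the subtasks or increase the power.

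**Lemma 6** *However the subtasks of this split are formed, they have certificates $(\mathcal T_i,\mathcal Q_i)$, with potentials $\Phi_i$, such that*
$$p(\mathcal H)+p(\mathcal T_1)+p(\mathcal T_2)\le p(\mathcal T)+\delta\Phi,\qquad \Phi_1+\Phi_2\le(1+\delta)\Phi.$$
*Moreover, $|\mathcal Q_i|\le|\mathcal Q|+2q$, and all sides in $\mathcal Q_i$ are at least $q^{-j-1}$.*

Proof. Let $\mathcal T_i$ consist of $\mathcal Y$ and the light transmissions whose halo misses $S$ and whose center is on side $i$.

Suppose an event located in $S$ or on side $i$ is reached by a light transmission $g$. Then it is reached by $\mathcal T_i$. This follows from Lemma 5 if the halo of $g$ meets $S$, and from $(*)$ otherwise.

Every event of $D'$ is reached by $\mathcal T$ but not by $\mathcal H$. Hence $\mathcal T_i$ reaches $D_i$. It also reaches the start of each of its members from $\mathcal L$ that has a parent. A member from $\mathcal L$ without a parent has its start in $A\cup E_{\mathcal H}$. The starts of $\mathcal Y$ are reached or lie in $\Pi$. Thus $\mathcal T_i$ solves $(A',D_i)$.

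Take the squares of $\mathcal Q'$ that contain a node on side $i$. Add the dyadic squares of side $x$ that contain the nodes of the events $\pi_\sigma$. Let $\mathcal Q_i$ consist of the maximal ones. Then $(\mathcal T_i,\mathcal Q_i)$ is a certificate, and the last two claims follow from (2), $m\le q$ and $x\ge q^{-j-1}$.

It remains to bound the squares of $\mathcal Q'$ that contain nodes of both sides. Two such nodes are joined by a path in $G$ of length at most $3\sqrt2\,x$, which contains a node $z\in S$. The whole square is within distance $6x$ of $z$. Since the square contains a node of $Z_0$, we have $z\in U_{1/2}$. Strands avoid $U_{1/2}$, so $z$ lies on a short segment.

The squares charged in this way to one short segment are disjoint, have side at most $x$, and lie in a disk of radius $24x$. They contribute at most $x^{\kappa-2}\pi(24x)^2=O(w)$ to $a(\mathcal Q')$. Consequently
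$$p(\mathcal T_1)+p(\mathcal T_2)\le p(\mathcal L)+O(mw),\qquad a(\mathcal Q_1)+a(\mathcal Q_2)\le a(\mathcal Q')+O(mw).$$
Together with (2), these give $\Phi_1+\Phi_2\le\Phi+O(mw)$. Since $w<2^\kappa\Phi/q$, equation (4) makes both error terms at most $\delta\Phi$ when $C_0$ is large. □

**Theorem 7** *Fix $\kappa\ge2$. For points in the plane, any hop bound $d$ and any $\varepsilon\in(0,1]$, Algorithm 1 yields a broadcast arborescence of depth at most $d$ and power at most $(1+\varepsilon)OPT$, in time $L^{O(\varepsilon^{-2}\log^6n)}$. The same holds for multicast with individual hop bounds.*

Proof. Certify the original task by an optimum schedule and the unit dyadic square containing $r$. The potential is at most $17\,OPT$. Follow the recursion, using the split of Lemma 6 at every task not solved in Step 1.

By induction, the potentials at depth $j$ sum to at most $(1+\delta)^j\,17\,OPT\le34\,OPT$, and (1) holds at each task. At a leaf, the exact solution has no more power than the certificate's schedule. Summing the first inequality of Lemma 6 over the recursion, the output has power at most
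$$OPT+J\delta\cdot34\,OPT=(1+\varepsilon)OPT.$$
Lemma 1 gives feasibility and the running time. □

## 3 Bounded Diameter Minimum Spanning Trees

Now $V$ is a metric space of fixed doubling dimension, for example a subset of a fixed-dimensional Euclidean space. Write $B(z,s)$ for a closed ball in $V$. We use the *packing bound*: for $\tau\ge2$, a ball of radius $\tau s$ contains at most $\tau^{O(1)}$ points at pairwise distances greater than $s$.

In this section, $O(\cdot)$ depends only on the dimension. A *constant* may also depend on $\varepsilon$. We assume $\varepsilon=2^{-e}$ for an integer $e\ge3$.

**The rooted problem.** We are given one or two roots, and a nonempty set of other nodes called terminals. Each terminal $v$ has a bound $1\le d_v\le n$. We seek a shortest forest joining each terminal $v$ to a root by at most $d_v$ edges. The forest may use any nodes of $V$.

BDMST reduces to $O(n^2)$ such instances. A tree has diameter at most $2d$ exactly when all vertices are within $d$ hops of one vertex. It has diameter at most $2d+1$ exactly when each vertex is within $d$ hops of an end of one edge. We try every such vertex or edge.

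Scale distances so that the largest distance from a terminal to its nearest root is $n/\varepsilon$. Then $n/\varepsilon\le OPT\le n^2/\varepsilon$. Discard the nodes farther than $n^2/\varepsilon$ from the roots. If two roots are more than $4n^2/\varepsilon$ apart, the instance separates into two one-root instances. We may thus assume that $V$ has diameter at most $2^K$, where $K=\lceil\log_2(6n^2/\varepsilon)\rceil$.

**Hierarchies.** A *hierarchy* has the single cell $V$ at level $K$. Each cell of level $i\ge1$ is partitioned into cells of level $i-1$, and a level-$i$ cell has diameter at most $2^i$. Cells at different levels are regarded as distinct even if they are equal as sets.

For some $\gamma=O(1)$, a level-$i$ cell $R$ has a *random partition* into at most $\gamma$ such parts satisfying
$$\Pr[\,B\text{ meets more than one part}\,]\le\gamma\,\mathrm{diam}(B)/2^i\qquad\text{for all }B\subseteq R.\tag{5}$$
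In this event we say that $B$ is *cut*.

In $\mathbb R^k$, use a randomly shifted axis-parallel grid of side $2^{i-1}/\sqrt k$. In a doubling metric, order a maximal $2^{i-3}$-separated subset of $R$; it has $O(1)$ points. Choose $\theta$ uniformly in $[2^{i-3},2^{i-2}]$, and assign each node to the first of these points within distance $\theta$. Each of the $O(1)$ balls cuts $B$ with probability at most $\mathrm{diam}(B)/2^{i-3}$, which gives (5).

### 3.1 Main Algorithm

The algorithm works with polynomially many *candidate* cells and partitions.

In Euclidean space, the candidates at each level are all intersections of $V$ with axis-parallel boxes. The candidate partitions are all partitions into at most $\gamma$ candidates of the next level.

In a doubling metric, the candidates are generated at random. The cell $V$ has budget $8K$. A candidate of positive level and budget $\beta$ draws $\beta$ independent random partitions. The parts of the $j$-th one become candidates with budget $\beta-j$. There are at most $2^{8K}$ sequences of indices, and each yields at most $n$ candidates.

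An *event* is a pair $(v,t)$ with $0\le t\le n$. A *link* goes from a tail $(u,s)$ to a head $(v,t)$ with $s<t$, and costs $|uv|$. Given a set of links and a set $In$ of events, call an event *available* if it is a head, belongs to $In$, or is $(r,0)$ for a root $r$. The links *solve* a triple $(R,In,Out)$ if:

- every tail is available;
- every terminal $v\in R$ has an available event $(v,t)$ with $t\le d_v$;
- every event of $Out$ is a head.

**Algorithm 2** Tree

**Require:** A rooted instance, the candidates, and the constant $M$ of Lemma 11.

**Ensure:** Returns a feasible forest.

```
1: for all candidates R, in order of increasing level, do
2:   for all sets In, Out of at most M events each do
3:     if R has level 0 then
4:       try every set of at most M links, completed by giving each terminal v
         of R that still needs one a cheapest link from an available event
         to (v, d_v)
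5:     else
6:       try every candidate partition of R, every choice of one table entry
         per part, and every set of at most M more links; take the union
7:     store the cheapest set tried that solves (R, In, Out), if any
8: return a breadth-first forest, grown from the roots, of the entry (V, ∅, ∅)
   at level K; if it is undefined, join each terminal directly to a root
```

The running time is polynomial. In a solution of $(V,\emptyset,\emptyset)$, induction on $t$ shows that the node of each head $(v,t)$ is within $t$ hops of a root. So the output is feasible, and costs no more than that solution.

### 3.2 Sparsifying the optimum

Fix an optimum forest. Let $W$ be its vertex set, including the roots, and let $\ell(v)$ be the depth of $v$. For a non-root $v$, let $c_v$ be the length of the edge to its parent. By optimality,
$$c_v=\min\{|uv|:u\in W,\ \ell(u)<\ell(v)\}.\tag{6}$$

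Order $W$ by depth, and set $N_{-1}=W$. For $j\ge0$, scan $N_{j-1}$ in order, keeping a vertex if it is more than $2^j$ from all those already kept. Call the result $N_j$. Map each discarded vertex to an earlier kept vertex within distance $2^j$, and each kept vertex to itself. Composing these maps gives $f_j:W\to N_j$, with
$$|v\,f_j(v)|<2^{j+1},\qquad \ell(f_j(v))\le\ell(v).$$
Vertices with the same image under $f_i$ also have the same image under $f_j$ for $j\ge i$.

For a non-root $v$, take the least $j\ge0$ with $2^j\ge\varepsilon c_v$. Let $b(v)$ be the image of the parent of $v$ under $f_j$. Then $\ell(b(v))<\ell(v)$ and $|v\,b(v)|\le(1+4\varepsilon)c_v+2$. Therefore
$$\sum_v|v\,b(v)|\le(1+6\varepsilon)OPT.\tag{7}$$

The next lemma gives each vertex a radius containing all the vertices it will serve. It also gives a level at which the vertex will be duplicated, and a parent $b'$ for the duplicates.

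**Lemma 8** *There are radii $\rho(u)\ge0$ and levels $0\le k(u)\le K$ for $u\in W$, with $k(u)=K$ for roots, and vertices $b'(u)$ with $\ell(b'(u))<\ell(u)$ whenever $k(u)<K$, such that the following hold.*

*(a) $\rho(b(v))\ge2|v\,b(v)|$ for every non-root $v$, and $\sum_u\rho(u)\le8\,OPT$.*

*(b) Vertices of positive radius are more than $1$ apart. Vertices of radius at least $s>0$ are more than $\varepsilon s/4$ apart.*

*(c) If $k(u)<K$, then $k(b'(u))>k(u)$ and*
$$\rho(u)\le2\varepsilon2^{k(u)},\qquad |u\,b'(u)|\le|u\,b(u)|+4\varepsilon2^{k(u)},\qquad |u\,b'(u)|+\rho(u)\le\rho(b'(u)).$$

*(d) For some constant $Q$, all $z\in V$ and $0\le i\le K$, the sum of $\min(\rho(u),2^i)$ over the vertices $u\in B(z,2^{i+1})$ with $k(u)\ge i$ is at most $Q2^i$.*

*(e) Fix $z\in V$ and $i\ge0$, and let $u$ range over the vertices of $B(z,2^{i+1})$ with $\rho(u)\le2^i$. Only a constant number of vertices of radius greater than $2^i$ occur as $b(u)$ or $b'(u)$.*

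Proof. Initially all vertices are *active*, and $\rho(u)$ is twice the largest $|uv|$ with $b(v)=u$, or zero if there is no such $v$.

We maintain that each vertex of positive radius lies in some $N_j$, $j\ge0$, with $\rho(u)\le4\cdot2^j/\varepsilon$. This holds initially by the definition of $b$, and it implies (b).

Run rounds $i=e,\dots,K$. In round $i$ write $j=i-e$, so that $2^j=\varepsilon2^i$. By (b) and packing, a constant $Q_0$ bounds the number of vertices in any $B(z,4\cdot2^i)$ that are roots, belong to $N_j$, or have radius greater than $2^j$.

While there is a $z\in V$ for which the active vertices of $B(z,2^{i+1})$ have $\sum\min(\rho(u),2^i)>3Q_02^i$, perform the following step.

- *Retire* every active non-root $u\notin N_j$ with $\rho(u)\le2^j$ and $f_j(u)\in B(z,3\cdot2^i)$, and set $k(u)=i-1$.
- For each such $u$, let $b'(u)=b(u)$ if $|u\,b(u)|>2^j$, and $b'(u)=f_j(b(u))$ otherwise.
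- For each $y\in N_j\cap B(z,4\cdot2^i)$, replace $\rho(y)$ by $\max(\rho(y),4\cdot2^j)$.

Vertices that are never retired get $k(u)=K$. Each step preserves the invariant. Since the sets $N_j$ are nested, the radius of a retired vertex never changes again.

(a) A step leaves at most $Q_0$ active vertices in $B(z,2^{i+1})$. So it retires vertices of total radius more than $2Q_02^i$, while the radii grow by at most $Q_02^i$ in total. The process therefore terminates, and the total growth is at most half the final sum of radii. That sum is at most twice the initial one, hence at most $8\,OPT$ by (7).

(c) The first two displayed inequalities follow directly from the step. Suppose $|u\,b(u)|>2^j$. Then $b(u)$ has had radius at least $2|u\,b(u)|>2^j$ from the start. It therefore survives round $i$, and the third inequality holds.

Otherwise $b'(u)\in N_j$, so $b'(u)$ survives round $i$. Also $|u\,b'(u)|\le3\cdot2^j$, and $b'(u)$ is within $3\cdot2^i+5\cdot2^j\le4\cdot2^i$ of $z$. Its radius thus becomes at least $4\cdot2^j$, as required.

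(d) At the end of round $i$, the sum is at most $3Q_02^i$. Later rounds change only radii in $N_j$, which adds at most $Q_02^i$. For $i<e$, the ball contains only a constant number of vertices of positive radius, by (b).

(e) Call the vertices $u$ in the statement *near*. By (b), only a constant number of vertices of radius greater than $2^i$ lie in $B(z,10\cdot2^i)$. This accounts for $b(u)$ when $c_u\le4\cdot2^i$. It also accounts for $b'(u)=f_j(b(u))$ when $j\le i$.

By (6), all near vertices with $c_u>4\cdot2^i$ have the same depth, and their values $c_u$ differ by at most $4\cdot2^i$. Let $c$ be the least of these values. Then their vertices $b(u)$ lie in $B(z,4c)$, and distinct ones are more than $\varepsilon c$ apart. There is a constant number of them.

There remain the vertices $b'(u)=f_j(b(u))$ with $j>i$. For each $j$ they lie in $N_j\cap B(z,5\cdot2^j)$, a set of constant size. So it suffices to bound the number of values of $j$.

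The map $f_i$ divides the near vertices into a constant number of classes. Consider the first step with $j>i$ that retires a member of a given class. All members have the same image under $f_j$ and radius at most $2^j$. Hence this step retires every active non-root member, except possibly the one member in $N_i$. Each class therefore contributes at most two values of $j$. □

### 3.3 Analysis and Correctness

Write $B_u=B(u,\rho(u))$. For a level-$i$ cell $R$ of a hierarchy, define two sets of vertices.

- $X(R)$ consists of the vertices $u$ with $k(u)\ge i$ and $\rho(u)\le2^i$ such that the partition of $R$ cuts $B_u\cap R$.
- $Y(R)$ consists of the vertices $u$ with $\rho(u)\le2^i$ such that $B_u$ meets $R$ and $u\in X(R')$ for some proper ancestor $R'$ of $R$.

Put $Q_1=8\gamma Q$. Choose a constant $\eta<1$, a power of two, such that $2\gamma\eta\,Q_1(2+\log_2(1/\eta))\le1/4$. A partition of $R$ is *good* if $|X(R)|\le Q_1$ and it cuts no set $B(u,\eta2^i)\cap R$ with $u\in Y(R)$.

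**Lemma 9** *If all proper ancestors of $R$ have good partitions, then $|Y(R)|\le Q_1(2+\log_2(1/\eta))$. If also $R$ has positive level, a random partition of $R$ is good with probability at least $1/2$.*

Proof. Let $R$ have level $i$. If $Y(R)\neq\emptyset$, take the highest ancestor $R''$ such that $X(R'')$ contains some $u\in Y(R)$.

Suppose a lower proper ancestor $R'$, of level $i'$, has a vertex $u'\in X(R')\cap Y(R)$. Then $u\in Y(R')$ and $B_{u'}\subseteq B(u,4\cdot2^i)$. The partition of $R'$ is good and cuts $B_{u'}\cap R'$, so $\eta2^{i'}<4\cdot2^i$. Thus at most $2+\log_2(1/\eta)$ ancestors contribute to $Y(R)$, including $R''$. Each contributes at most $Q_1$ vertices.

By (5) and Lemma 8(d), the expected size of $X(R)$ is at most $2\gamma Q$. So the first condition fails with probability at most $1/4$. The second fails with probability at most $2\gamma\eta|Y(R)|\le1/4$. □

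Build a hierarchy from the top down. Each cell draws independent random partitions and uses the first good one. Given the partitions at higher levels, (5) then holds with $2\gamma$ in place of $\gamma$.

**Versions.** A *version* of $u\in W$ is a pair $(u,C)$, where $C$ is a level-$k(u)$ cell meeting $B_u$. It is the *original* if $u\in C$, and a *copy* otherwise. Vertices with $k(u)=K$, including the roots, have no copies.

Each version of a non-root $u$ gets a parent.

- The parent of the original is the version of $b(u)$ whose cell contains $u$. It exists by Lemma 8(a).
- The parent of a copy $(u,C)$ is the version of $b'(u)$ whose cell contains $C$. It exists because Lemma 8(c) gives $k(b'(u))>k(u)$ and $B_u\subseteq B_{b'(u)}$.

The event of a version of $u$ is $(u,\ell(u))$. Each non-root version pays for a link from its parent's event to its own.

**Lemma 10** *The originals pay at most $(1+6\varepsilon)OPT$. The copies pay $O(\varepsilon)OPT$ in expectation.*

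Proof. The first claim is (7). For the second, fix $u$ with $k(u)<K$, and let $n_i$ be the number of level-$i$ cells meeting $B_u$. A cell has at most $\gamma$ parts, so
$$\mathbb E\,n_{i-1}\le\big(1+4\gamma^2\rho(u)/2^i\big)\,\mathbb E\,n_i.$$
Since $n_K=1$ and $\rho(u)\le2^{k(u)}$, the expected number of copies is at most
$$\exp\big(4\gamma^2\rho(u)/2^{k(u)}\big)-1=O\big(\rho(u)/2^{k(u)}\big).$$
Each copy pays at most $|u\,b(u)|+4\varepsilon2^{k(u)}$. By Lemma 8(c), the expected payment for $u$ is $O(\varepsilon)\big(|u\,b(u)|+\rho(u)\big)$. Now sum over $u$, using (7) and Lemma 8(a). □

Give each version $(u,C)$ a *position* in $B_u\cap C$, choosing $u$ itself for the original. Its *home* is the cell containing its position at the least level $i\ge0$ with $\rho(u)\le2^i$. If $\rho(u)>2^K$, the home is the top cell. By Lemma 8(c), the home is $C$ or a descendant of $C$.

A version is *inside* $R$ if its home is $R$ or a descendant of $R$. Define two sets of events.

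- $In(R)$ consists of the events of the versions not inside $R$ that are parents of versions inside $R$, or are originals of terminals in $R$.
- $Out(R)$ consists of the events of the non-root versions inside $R$ that have a child not inside $R$.

**Lemma 11** *There is a constant $M$ that bounds, for every cell $R$, the sizes of $In(R)$ and $Out(R)$ and the number of versions of positive radius whose home is $R$.*

Proof. Let $R$ have level $i$, and pick $z\in R$. A vertex has at most one version with home $R$, and such a vertex lies in $B(z,2^{i+1})$. If $i\ge1$, its radius exceeds $2^{i-1}$. Lemma 8(b) therefore bounds the last quantity, both for $i\ge1$ and for $i=0$.

For the top cell, both sets of events are empty, so let $i<K$. Call a vertex *large* if it lies in $R$ and has radius greater than $2^i$. There is a constant number of large vertices. They include every terminal of $R$ whose original is not inside $R$.

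It remains to count the vertices $y$ with a version $(y,C')$ and a child $(u,C)$, exactly one of which is inside $R$. The positions of both versions lie in $B_y\cap C'$, and at least one lies in $R$.

*Case 1: $\rho(y)>2^i$.* The parent is not inside $R$, so the child is. Then $\rho(u)\le2^i$ and $u\in B(z,2^{i+1})$. Lemma 8(e) bounds the number of such $y$.

*Case 2: $\rho(y)\le2^i$, and both positions lie in $R$.* The parent is inside $R$, so the child is not, and $\rho(u)>2^i$. A copy would have $\rho(u)\le\rho(y)$ by Lemma 8(c). Hence the child is an original, $u$ is large, and $y=b(u)$.

*Case 3: $\rho(y)\le2^i$, and exactly one position lies in $R$.* The lowest cell $R'$ containing both positions is a proper ancestor of $R$. Its level is at most $k(y)$, since $C'$ contains both. Its partition cuts $B_y\cap R'$, so $y\in X(R')$ and hence $y\in Y(R)$. Lemma 9 bounds the number of such $y$. □

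**Theorem 12** *Fix $\varepsilon>0$ and the dimension. BDMST, with an arbitrary hop-diameter bound given in the input, has a polynomial-time $(1+\varepsilon)$-approximation algorithm that respects the bound. The algorithm is deterministic in Euclidean space. In doubling metrics it is randomized, always returns a feasible tree, and achieves the ratio with probability at least $3/4$. The same holds for the rooted problem with Steiner nodes and individual hop bounds.*

Proof. Suppose first that all cells and partitions of our hierarchy are candidates. We show by induction that the entry $(R,In(R),Out(R))$ is defined, and costs at most the total payment of the versions inside $R$.

At level 0, Step 4 tries the links of the non-root versions inside $R$ that have positive radius. Every parent has positive radius. So these links supply $Out(R)$, and they make available the parent's event of every version inside $R$. A terminal that still needs a link has radius zero. Step 4 pays no more for it than its original does.

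At a higher level, all versions with home $R$ have positive radius. Step 6 tries their links, together with the entries $(R',In(R'),Out(R'))$ for the children $R'$ of $R$.

Consider a version whose event is required by some $In(R')$, or as the tail of an added link. If it belongs to a root, its event is available. Otherwise there are three possibilities:

- its home is $R$, and its event is the head of an added link;
- it is inside a child of $R$, and its event is in the set $Out$ of that child;
- it is not inside $R$, and its event is in $In(R)$.

In each case the event is available in the union. Likewise, each event of $Out(R)$ is the head of an added link or belongs to the set $Out$ of a child. The union therefore solves $(R,In(R),Out(R))$, which completes the induction. At the top cell, the output costs at most the total payment of all versions.

In Euclidean space, every hierarchy made from shifted grids consists of candidates. By Lemma 10, one of them has total payment $(1+O(\varepsilon))OPT$.

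In a doubling metric, view the algorithm's draws as initial parts of the sequences from which the hierarchy takes its first good partitions. The hierarchy consists of candidates if, for every node, the indices of the $K$ partitions chosen for its cells sum to at most $8K$.

Each draw is good with conditional probability at least $1/2$. For one node, failure is therefore no more likely than getting fewer than $K$ heads in $8K$ fair coin tosses. By Hoeffding's inequality, this has probability at most $\exp(-9K/4)\le1/(8n)$. Thus the hierarchy consists of candidates with probability at least $7/8$.

By Markov's inequality, the copies pay at most eight times their expected payment with probability at least $7/8$. Both events hold with probability at least $3/4$, and then the output costs $(1+O(\varepsilon))OPT$. Rescaling $\varepsilon$ completes the proof. □

## 4 Conclusions and Open Problems

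For every hop bound, ratio $1+\varepsilon$ is achievable without relaxing that bound. This takes quasi-polynomial time for Min-Power Bounded-Hops Broadcast in the plane with $\kappa\ge2$, and polynomial time for BDMST in fixed dimension.

The main remaining question is whether the broadcast problem has a polynomial-time approximation scheme, or even a polynomial-time constant ratio. The method of Section 3 does not carry over directly. It balances a cutting probability that is linear in distance against a cost that is also linear in distance, and this balance fails for $\kappa>1$.

Our results do not cover Min-Power Bounded-Hops Strong Connectivity or Symmetric Connectivity. Both of our proofs describe a solution by one time per event, whereas those problems constrain the number of hops between all pairs of nodes.
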